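# A SHORT PROOF OF OPTIMAL FORECAST CORRECTION: ABSTENTION, WEIGHTS, AND QUERY ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experts with overlapping information can improve a forecast by taking turns predicting its remaining error. Anonymous (2026) determined the best worst-case risk when each answer has bounded relative error, for unequal precisions and every query budget, and gave an allocation and order that attain it. We give a shorter proof of the full theorem. For the lower bound, one expert either abstains or answers exactly, according to a private coin. The hard prior has two signals, whatever the budget and precisions. For the upper bound, we write down a weighted sum of squared residual coefficients and check by one scalar inequality that no query increases it. The same proof shows that nonlinear query targets cannot improve the minimax risk.

## 1 INTRODUCTION

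Suppose two agencies forecast a river's height. Both read the same rain gauges, but only one measures snow cover and only the other tracks reservoir releases. To avoid counting the rain twice, we can ask each agency in turn to predict the error of the running forecast, and add its answer to that forecast. If the answers are inexact, one agency can leave an error that the other cannot see. Both the number of visits and their order then matter.

Frongillo et al. (2025) introduced these residual queries under the name of difference queries. They showed that $L\le n$ exact answers from $n$ experts have minimax risk $1-L/n$. Anonymous (2026, Theorem 6) found the exact value with relative errors, unequal precisions, and repeated visits. That theorem is the main minimax result of their paper, and it is our subject. The only earlier proof we know is in their Appendix V. It combines a sequence of nested Gaussian tails with a backward induction on operator inequalities. We ask: *can the theorem be proved without either construction?*

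The answer is yes. Let $\rho_i$ be the squared relative tolerance of expert $i$, capped at one, and let $N_i$ count its visits. We obtain the factor $\rho_i^{N_i}$ directly in both bounds.

1. **A lower bound by abstention.** An expert can stay silent on all its visits with probability $\rho_i^{N_i}$, independently of the outcome, and still meet every tolerance. On that event the decoder learns nothing.

2. **An upper bound by explicit weights.** An expert with $k$ visits left has level $\rho_i^k$. Weight each squared coefficient of the residual by the lowest level among the experts who see it. Querying an expert of lowest level cannot increase the weighted sum.

3. **A wider scope.** The value is unchanged for nonlinear targets. For linear targets, the lower bound holds even with a single scalar signal.

Answering zero at random is a familiar way to meet a relative error bound in gradient compression (Stich et al., 2018; Beznosikov et al., 2020). Random erasure also underlies lower bounds in optimization (Arjevani et al., 2023; Huang et al., 2022; Rudomanov et al., 2026). We adapt that idea to expert reports. The protocol, the two intermediate bounds, and the convexity step joining them are due to Anonymous (2026). Our contribution is the simpler derivation of those bounds, and no result of that paper is assumed.

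## 2 INFORMATION, QUERIES, AND THE MINIMAX VALUE

A *prior* consists of independent centered real signals $X_1,\dots,X_m$, with variances $\sigma_\ell^2$ summing to one, and nonempty owner sets $T_\ell\subseteq[n]$. Owner sets may coincide, and an expert may own nothing. The outcome and the experts' conditional means are

$$Y=\sum_\ell X_\ell,\qquad P_iH=\mathbb E[H\mid X_\ell:\ i\in T_\ell].$$

**Protocols and admissible errors.** Fix known tolerances $\eta_i\ge0$ and an integer budget $L\ge0$. A protocol draws a public seed independent of the signals. The seed determines experts $i_1,\dots,i_K$ with $K\le L$, repetitions allowed, together with real coefficients and a measurable decoder. Targets and reports are

$$H_t=a_tY+\sum_{s<t}b_{ts}R_s,\qquad R_t=P_{i_t}H_t+e_t. \tag{1}$$

The errors are *admissible* if, for each seed,

$$P_{i_t}e_t=e_t,\qquad \|e_t\|\le\eta_{i_t}\|P_{i_t}H_t\|, \tag{2}$$

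where norms are in $L^2$ of the prior. The decoder maps the reports to a forecast $\widehat Y$. Its risk is $\mathbb E(\widehat Y-Y)^2$, averaged over the signals and the seed.

An adversary who knows the protocol chooses the prior before the seed is drawn. Its errors may depend on the seed. The minimax risk is the infimum over protocols of the supremum of the risk over priors and admissible errors.

**Sorted residual queries.** Put $\rho_i=\min\{\eta_i^2,1\}$, with the convention $0^0=1$, and write $N_i$ for the number of visits to expert $i$. Residual queries use $H_t=Y-\sum_{s<t}R_s$ and output $\widehat Y=\sum_tR_t$. Given the counts, form tokens $(i,k)$ for $1\le k\le N_i$. A *sorted order* lists the tokens by nondecreasing $\rho_i^k$, with arbitrary ties, and queries the corresponding experts.

**Theorem 1** (Optimal allocation and order; Anonymous, 2026, Theorem 6)**.** *Let $g_i$ be the piecewise-linear function on $[0,\infty)$ through the points $(k,\rho_i^k)$, $k=0,1,\dots$, and set*

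$$V_L=\min_{x_i\ge0,\ \sum_ix_i\le L}\ \max_i g_i(x_i). \tag{3}$$

*(a) The minimax risk equals $V_L$.*

*(b) Suppose every $\rho_i<1$ and $V_L>0$. The numbers $x_i=g_i^{-1}(V_L)$ admit a random rounding $N_i\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$ with $\mathbb EN_i=x_i$ and $\sum_iN_i=L$. For every such rounding, sorted residual queries attain $V_L$. This protocol does not use the owner sets.*

*(c) If some $\rho_i=1$, then $V_L=1$. If every $\rho_i=0$, then $V_L=(1-L/n)_+$.*

## 3 WHAT AN ABSTAINING EXPERT CAN HIDE

The adversary gives all the information to one expert, together with a coin that decides when the expert starts answering. Errors must be functions of the signals, so we build the coin from the signals.

**Lemma 2** (Abstention bound)**.** *For every expert $j$ there is a prior under which every protocol has risk at least $\mathbb E\rho_j^{N_j}$ for some admissible errors.*

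*Proof.* Take two independent $N(0,1/2)$ signals, both owned by $j$ alone. Then $Y=X_1+X_2$ and $\xi=X_1-X_2$ are independent standard Gaussians. Choose events $B_0\supseteq B_1\supseteq\cdots$ determined by $\xi$, with $\Pr(B_h)=\rho_j^h$.

Fix the seed. The other experts observe nothing, and we let them give their exact answers, the constants $\mathbb EH_t$. Expert $j$ observes everything, so $P_j$ is the identity. On its $h$th visit, it reports $0$ on $B_h$ and $H_t$ elsewhere.

All reports before that visit are constant on $B_{h-1}$. On this event, $H_t$ therefore equals a function $f(Y)$ of the outcome alone. By independence, the error $e_t=-H_t\mathbf 1_{B_h}$ satisfies

$$\|e_t\|^2=\rho_j^h\,\mathbb Ef(Y)^2=\rho_j\,\mathbb E[H_t^2\mathbf 1_{B_{h-1}}]\le\eta_j^2\|P_jH_t\|^2, \tag{4}$$

so it is admissible. On $B_{N_j}$ every report is constant, and the decoder returns a constant $c$. This event contributes $\rho_j^{N_j}\mathbb E(Y-c)^2\ge\rho_j^{N_j}$ to the risk. Now average over the seed. □

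## 4 WHAT SORTED QUERIES CAN CORRECT

**Coordinates.** For each signal, choose an orthonormal basis of the square-integrable functions of $X_\ell$. Let it contain the constant $1$ and, if $\sigma_\ell>0$, the function $X_\ell/\sigma_\ell$. We use the textbook fact that, for independent signals, the products $\psi=\prod_\ell\psi_\ell(X_\ell)$ of such basis elements form an orthonormal basis of the square-integrable functions of $(X_1,\dots,X_m)$ (Reed & Simon, 1980, Section II.4). This is the usual basis for Fourier analysis on product spaces (O'Donnell, 2014, Chapter 8).

Say that expert $i$ *sees* $\psi$ if it owns the signal of every nonconstant factor. Nonconstant factors have mean zero. Hence $P_i\psi=\psi$ if $i$ sees $\psi$, and $P_i\psi=0$ otherwise.

**Lemma 3** (Correction bound)**.** *Suppose every $\rho_i<1$, and fix the counts. For every prior and all admissible errors, sorted residual queries satisfy*

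$$\|Y-\widehat Y\|^2\le\sum_\ell\sigma_\ell^2\min_{i\in T_\ell}\rho_i^{N_i}. \tag{5}$$

*Proof.* When expert $i$ has $k$ visits left, call $\rho_i^k$ its *level*. This is the value of its next token, or $1$ if none remains. A sorted order thus always queries an expert of lowest level.

After $t$ queries, let $r_t=Y-\sum_{s\le t}R_s$. Let $w_t(\psi)$ be the lowest level at that time among the experts who see $\psi$, or $1$ if nobody does. Define

$$\Phi_t=\sum_\psi w_t(\psi)\,\langle r_t,\psi\rangle^2.$$

The basis element $X_\ell/\sigma_\ell$ is seen exactly by $T_\ell$, so $\Phi_0$ is the right side of (5). At the end all levels equal $1$, so $\Phi_K$ is the left side.

Suppose query $t$ goes to expert $i$, who has $k$ visits left including this one. Then $r_t=(I-P_i)r_{t-1}-e_t$ with $P_ie_t=e_t$. If $i$ does not see $\psi$, neither its coefficient nor its weight changes. If $i$ sees $\psi$, the old weight is exactly $\rho_i^k$, because $i$ has the lowest level. The new weight is at most $\rho_i^{k-1}$, and the new coefficient is $-\langle e_t,\psi\rangle$. Parseval's identity and (2) give

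$$\Phi_t-\Phi_{t-1}\le\rho_i^{k-1}\|e_t\|^2-\rho_i^k\|P_ir_{t-1}\|^2\le0. \qquad\square$$

**A two-expert calculation.** Take $\rho=(1/3,1/2)$ and $N=(2,3)$, so the sorted order is $1,2,2,1,2$. The weights are as follows.

| Seen by | $t=0$ | $1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|---|
| expert 1 only | 1/9 | 1/3 | 1/3 | 1/3 | 1 | 1 |
| both | 1/9 | 1/8 | 1/4 | 1/3 | 1/2 | 1 |
| expert 2 only | 1/8 | 1/8 | 1/4 | 1/2 | 1/2 | 1 |

Just before each query, all coordinates seen by the queried expert have the same weight. This is why the proof never needs to know how the residual divides between shared and private information.

## 5 ALLOCATING THE BUDGET

Both bounds depend only on the visit counts, so it remains to choose their distribution.

*Proof of Theorem 1.* Each $g_i$ is nonincreasing and convex, since its successive slopes are $-(1-\rho_i)\rho_i^k$. Every protocol has $\sum_j\mathbb EN_j\le L$. By Lemma 2 and Jensen's inequality, its worst-case risk is at least

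$$\max_j\mathbb E g_j(N_j)\ge\max_jg_j(\mathbb EN_j)\ge V_L.$$

If some $\rho_i=1$, then $g_i\equiv1$ and $V_L=1$, which the forecast $\widehat Y=0$ attains.

Now let every $\rho_i<1$. By compactness and monotonicity, (3) has a minimizer $x$ with $\sum_ix_i=L$. Round it by systematic sampling (Madow, 1949). That is, put $s_i=x_1+\dots+x_i$ and $s_0=0$, draw $U$ uniformly from $[0,1)$, and set

$$N_i=\lfloor s_i+U\rfloor-\lfloor s_{i-1}+U\rfloor.$$

These counts lie in $\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$ and sum to $L$. They have means $x_i$ because $\mathbb E\lfloor s+U\rfloor=s$. Since $g_i$ is affine between adjacent integers, every rounding with these properties has $\mathbb E\rho_i^{N_i}=g_i(x_i)\le V_L$. Averaging (5) bounds the risk by $\sum_\ell\sigma_\ell^2V_L=V_L$. This proves (a).

For (b), note that each $g_i$ is strictly decreasing wherever it is positive. If $g_i(x_i)<V_L$ for some $i$, then $x_i>0$. Sharing a small part of $x_i$ among the other experts would bring every value below $V_L$, a contradiction. Hence $x_i=g_i^{-1}(V_L)$ for every $i$.

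Finally, when all $\rho_i$ are equal, $x_i=L/n$ is optimal because every feasible vector has a coordinate at most $L/n$. For $\rho_i=0$ we have $g_i(x)=(1-x)_+$, which completes (c). □

The abstention argument also gives two extensions, neither of which is needed for Theorem 1.

**Corollary 4** (Richer targets and smaller priors)**.** *The minimax risk remains $V_L$ under either of the following changes.*

*(a) The seed may choose arbitrary measurable targets $H_t=\varphi_t(Y,R_1,\dots,R_{t-1})$, provided they are square-integrable for all priors and admissible earlier reports.*

*(b) Targets are linear as in (1), and the prior must consist of one standard Gaussian signal with one owner.*

*Proof.* In both cases the upper bound still applies, so only Lemma 2 needs checking. Its proof never used linearity, which gives (a).

For (b), give the single signal $Y$ to expert $j$. Use the same reporting rule with $B_h=\{|Y|<\tau_h\}$, where $\tau_h\in[0,\infty]$ satisfies $\mathbb E[Y^2\mathbf 1_{B_h}]=\rho_j^h$. By induction all targets and reports are odd functions of $Y$, so the other experts report zero. At the $h$th visit to $j$ we therefore have $H_t=a_tY$ on $B_{h-1}$. Thus $\|e_t\|^2=a_t^2\rho_j^h=\rho_j\mathbb E[H_t^2\mathbf 1_{B_{h-1}}]$, and the error is admissible. By symmetry, $\mathbb E[(Y-c)^2\mathbf 1_{B_{N_j}}]\ge\rho_j^{N_j}$ for each seed and every constant $c$. □

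**Relation to the earlier proof.** The lower bound of Anonymous (2026, Appendix V.1) gives an informed expert $L+1$ Gaussian signals, with variances tuned to its tolerance. It releases one signal per visit, and proves inductively that each report is linear in the signals released so far. Lemma 2 uses one fixed pair of signals, and does not track what the reports reveal once the expert speaks.

Their upper bound (Appendix V.2) constructs a quadratic potential by a backward operator recursion. The induction carries positivity, commutation with every $P_i$, and one operator inequality per expert. An eigenvector argument then extracts (5). Our $\Phi_t$ is their potential in diagonal form. The new observation is that its weights are simply minima of the current levels. This formula removes the recursion, its three kinds of invariant, and the eigenvector step. Madow's formula likewise replaces their extreme-point argument for rounding (Appendix V.3).

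## 6 CONCLUSION

The factor $\rho_i^{N_i}$ is the probability with which an expert can stay silent throughout its visits. It also bounds the initial weight of everything that expert sees, in a sum that sorted queries never increase. These two facts reduce the minimax problem to dividing a budget among $n$ convex functions. The upper bound relies on independent signals. The separate results of Anonymous (2026) on absolute errors and on learning corrections from samples are not treated here.
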